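# The Smoothness Threshold of Regularized Newton Methods for Convex Minimization Problems with Singular Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Fukushima, Qi and Yamashita proved that Newton's method, regularized by a multiple of the gradient norm and combined with backtracking, converges quadratically for convex functions with a Lipschitz Hessian and a local error bound. We determine its worst-case local rate when the Hessian is only Hölder continuous with exponent $\nu$. The distance to the solution set tends to zero with order $4\nu/(1+\nu)$ if $\nu>1/3$, linearly if $\nu=1/3$, and as $O(k^{-(1+\nu)/(1-3\nu)})$ if $\nu<1/3$. Examples in three variables attain each rate. In those with $\nu\le 1/3$, the unit stepsize is never accepted. We obtain matching bounds for every power $\delta\in(0,1]$ of the gradient norm. For merely continuous Hessians, we show that no search direction computed from the current gradient and Hessian alone gives a superlinear one-step estimate for all convex functions with a local error bound.

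## 1 Introduction

Let $f:R^n\to R$ be convex and twice continuously differentiable, with gradient $g$ and Hessian $G$. We study the problem

$$\min f(x),\qquad x\in R^n, \tag{1.1}$$

whose solution set $X$ is assumed nonempty. For $\nu\in(0,1]$, we call $f$ a $C^{2,\nu}$ function if, for some $L>0$ and all $x,y$,

$$\|G(x)-G(y)\|\le L\|x-y\|^\nu . \tag{1.2}$$

Solutions may be nonisolated. Nonsingularity of the Hessian is replaced by the following condition.

**Definition 1.1** *The local error bound holds near $\bar x\in X$ if there is $m>0$ such that $\|g(x)\|\ge m\operatorname{dist}(x,X)$ for all $x$ close to $\bar x$.*

Li, Fukushima, Qi and Yamashita [7] introduced the following method with $\delta=1$. We write $g_k=g(x_k)$ and $G_k=G(x_k)$.

**Globalized Inexact Regularized Newton Method (GIRM).** Fix $C>0$, $\delta\in(0,1]$, $\alpha\in[0,1)$, $\sigma\in(0,1/2)$ and $\rho\in(0,1)$. While $g_k\neq0$, repeat these steps.

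*Step 1.* Put $\mu_k=C\|g_k\|^\delta$ and find $d_k$ with

$$(G_k+\mu_kI)d_k+g_k=r_k,\qquad \|r_k\|\le\alpha\mu_k\|d_k\|. \tag{1.3}$$

*Step 2.* Put $x_{k+1}=x_k+\lambda_kd_k$, where $\lambda_k$ is the largest $t\in\{1,\rho,\rho^2,\dots\}$ with

$$f(x_k+td_k)\le f(x_k)+\sigma t\,g_k^Td_k. \tag{1.4}$$

For $\nu=\delta=1$, they proved that the local error bound yields eventual unit steps and quadratic convergence. At a nonsingular solution, continuity of $G$ already suffices for unit steps and superlinear convergence, and (1.2) gives Newton's method the order $1+\nu$. We ask how much of this survives at singular solutions.

The theory of [7] has been extended to composite problems with Lipschitz Hessians [10, 12]. The closest work to ours is by Lee and Wright [6], who treat generalized equations with Hölder continuous Jacobians. Under a Lipschitz error bound, their Theorem 2.3 gives the full-step method the order

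$$\min\{1+\nu,\ 1+\delta,\ (1+\nu-\delta)(1+\nu)\},$$

provided this number exceeds one. For $\delta=1$, this requires $\nu>(\sqrt5-1)/2$. They also obtain superlinear convergence for uniformly continuous Jacobians when the regularization and the inner tolerance decay slowly enough. Rebjock and Boumal [11] describe the geometry of $C^2$ functions with an error bound. They explain the failure of the unregularized Newton method by a misalignment between the gradient and the eigenspaces of the Hessian. Our examples use the same mechanism against the regularized method.

We find the exact worst-case rates for problem (1.1). Put

$$\gamma=\frac{2\nu}{1+\nu},\qquad e_k=\operatorname{dist}(x_k,X).$$

Suppose that $f$ is convex and $C^{2,\nu}$, and that GIRM comes sufficiently close to a solution near which the local error bound holds.

- If $\delta<2\gamma$, the worst-case order of $\{e_k\}$ is exactly $1+\min\{\nu,\delta,2\gamma-\delta\}$.
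- If $\delta=2\gamma$, convergence is at least linear, and $e_{k+1}/e_k$ can be a constant arbitrarily close to one.
- If $\delta>2\gamma$, then $e_k=O(k^{-1/(\delta-2\gamma)})$, and this sublinear rate is attained.

Thus the superlinear convergence and unit stepsize results of [7] extend to $C^{2,\nu}$ functions **if and only if $\nu>1/3$**. Below this value, GIRM can be slower than steepest descent, which converges linearly under an error bound [8]. For the square-root regularization used in [5, 9], the threshold of GIRM is $\nu=1/7$.

Section 2 shows that convexity makes the mixed second derivatives smaller than (1.2) alone implies. Section 3 deduces the upper bounds, and Section 4 constructs the matching examples. Section 5 treats $C^2$ functions and arbitrary direction rules without memory.

## 2 Preliminaries

In Sections 2 and 3, $f$ is convex and $C^{2,\nu}$, and the local error bound holds near $\bar x\in X$. We normalize $\bar x=0$ and $f(0)=0$. Constants in $O(\cdot)$ do not depend on the point or the iteration index. The notation $a\asymp b$ means that $a=O(b)$ and $b=O(a)$. We often use

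$$\nu\le\gamma\le1,\qquad 2-\gamma=\frac2{1+\nu},\qquad (2-\gamma)\nu=\gamma .$$

Choose orthogonal coordinates $x=(u,v)$ such that $\ker G(0)=\{u=0\}$. Superscripts $u$ and $v$ denote the corresponding parts of a vector. Write $A=\nabla^2_{uu}f$ and $B=\nabla^2_{uv}f$. Then $A(x)$ is uniformly positive definite near $0$.

The first lemma is a convex version of a known structural result [11].

**Lemma 2.1** *We have $X\subset\ker G(0)$, and $X$ contains a neighborhood of $0$ in $\ker G(0)$. For $x$ near $0$ and $e=\|u\|$, we have $\operatorname{dist}(x,X)=e$ and*

$$g^u=Au+O(e^{1+\nu}),\qquad f=\tfrac12u^TAu+O(e^{2+\nu}),\qquad \|g\|\asymp e,\qquad f\asymp e^2. \tag{2.1}$$

**Proof** If $x\in X$, then $g(tx)=0$ for $t\in[0,1]$, so $G(0)x=0$.

Suppose that $0$ is not interior to $X$ relative to $\ker G(0)$. Then some unit vector $w\in\ker G(0)$ satisfies $w^Tx\le0$ on $X$. For $t>0$ we get $\operatorname{dist}(tw,X)=t$, whereas $g(tw)=o(t)$. This contradicts the error bound.

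Hence $(0,v)\in X$ for small $v$. Taylor's formula on the segment from $(0,v)$ to $x$ gives (2.1). ∎

Condition (1.2) by itself gives $g^v=O(e^{1+\nu})$ and $B=O(e^\nu)$. Convexity improves both estimates.

**Lemma 2.2** *For $x\notin X$ near $0$, we have $\|g^v\|=O(e^2)$ and $\|B\|=O(e^\gamma)$.*

**Proof** Choose $R_0>0$ such that $(0,v)\in X$ whenever $\|v\|\le2R_0$. For $\|v\|\le R_0$ and any unit vector $z$, convexity gives

$$0=f(0,v+R_0z)\ge f(x)-u^Tg^u+R_0z^Tg^v .$$

Thus $R_0\|g^v\|\le u^Tg^u=O(e^2)$.

We now use the Landau–Kolmogorov interpolation argument. For a unit vector $\xi$ and $0<h\le e$,

$$hB^T\xi=g^v(u+h\xi,v)-g^v(u,v)+O(h^{1+\nu})=O(e^2+h^{1+\nu}).$$

Taking $h=e^{2-\gamma}$ proves the second estimate. ∎

## 3 Local Convergence Properties

Let $x\notin X$ be near $0$, and let $d$ satisfy (1.3) at $x$. By (2.1), $\mu\asymp e^\delta$. Put

$$\Delta=-g^Td,\qquad K=1+e^{2\gamma-\delta}.$$

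**Lemma 3.1** *The following estimates hold:*

*(i) $\|d\|=O(e+e^{1+\gamma-\delta})=O(e^\gamma)$.*

*(ii) $\|u+d^u\|=O(e^{1+\nu}+e^{1+\delta}+e^{1+2\gamma-\delta})$.*

*(iii) $e^2=O(\Delta)$, $\ \|d^u\|^2=O(K\Delta)$ and $e^{1+\delta/2}\|d\|=O(\Delta)$.*

**Proof** Let $q=(A^{-1}g^u,0)$, so that $\|q\|=O(e)$. By Lemma 2.2,

$$g-Gq=(0,\ g^v-B^TA^{-1}g^u)=O(e^{1+\gamma}).$$

We have $(G+\mu I)(d+q)=r+\mu q-(g-Gq)$ and $G\succeq0$. Therefore

$$\|d\|\le\alpha\|d\|+2\|q\|+O(e^{1+\gamma-\delta}),$$

which proves (i).

The $u$-part of (1.3) gives

$$A(u+d^u)=(Au-g^u)-Bd^v-\mu d^u+r^u=O\big(e^{1+\nu}+(e^\gamma+e^\delta)\|d\|\big).$$

Statement (ii) follows from (i) and $\gamma\ge\nu$.

Finally, (1.3) implies $\Delta\ge d^TGd+(1-\alpha)\mu\|d\|^2$. Since $\|Gd\|^2\le\|G\|\,d^TGd$, we get

$$\|Gd\|=O(\sqrt\Delta),\qquad \|d\|=O(e^{-\delta/2}\sqrt\Delta).$$

Hence $\|g\|\le\|Gd\|+2\mu\|d\|=O(\sqrt\Delta)$. This gives the first and third estimates in (iii). The second follows from $Ad^u=(Gd)^u-Bd^v$ and Lemma 2.2. ∎

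**Lemma 3.2** *Let $x_+=x+\lambda d$ be the next iterate, and put $\theta=(2-\delta)/4$. There are $c_1,c_2>0$ such that, for $x\notin X$ near $0$,*

$$f(x)-f(x_+)\ge c_1e^2/K,\qquad \|x_+-x\|\le c_2\big(f(x)^\theta-f(x_+)^\theta\big). \tag{3.1}$$

**Proof** By Lemma 3.1 (i), all trial points are near $0$. For $t\in(0,1]$, move from $x$ to $(u+td^u,v)$, and then to $x+td$. Apply Taylor's formula on the first segment and the bound on $g^v$ from Lemma 2.2 on the second. Since also $|(g^v)^Td^v|=O(e^2\|d\|)$, we obtain

$$\begin{aligned} f(x+td)&\le f(x)-t\Delta+O(t^2\|d^u\|^2+te^2\|d\|)\\ &\le f(x)-t\Delta\big(1-O(tK)-O(e^\gamma)\big).\end{aligned}$$

So (1.4) holds whenever $tK$ is below a fixed positive constant, and $1/\lambda=O(K)$. The first inequality in (3.1) now follows from $f(x)-f(x_+)\ge\sigma\lambda\Delta$ and $e^2=O(\Delta)$.

By Lemma 3.1 (iii) and $f\asymp e^2$,

$$\lambda\|d\|=O(\lambda\Delta e^{-1-\delta/2})=O\big(f(x)^{\theta-1}(f(x)-f(x_+))\big).$$

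Concavity of $t\mapsto t^\theta$ gives the second inequality. ∎

**Theorem 3.3** *Let $f$ be convex and $C^{2,\nu}$, and let the local error bound hold near $\bar x\in X$. There is a neighborhood $U$ of $\bar x$ such that every infinite GIRM sequence entering $U$ converges to a solution and has the following properties.*

*(i) If $\delta<2\gamma$, then $\lambda_k=1$ whenever $x_k\in U$, and*

$$e_{k+1}=O(e_k^p),\qquad p=1+\min\{\nu,\delta,2\gamma-\delta\}. \tag{3.2}$$

*(ii) If $\delta=2\gamma$, then $f(x_k)-f(\bar x)$ tends to zero Q-linearly and $e_k$ tends to zero R-linearly.*

*(iii) If $\delta>2\gamma$, then $e_k=O(k^{-1/(\delta-2\gamma)})$.*

**Proof** We use the length argument of Łojasiewicz, as in [1]. Take $U=\{x:\|x\|+c_2f(x)^\theta<R_1\}$ with $R_1$ small. By (3.1), a sequence entering $U$ stays there and has finite length, and $e_k\to0$.

In case (i), Lemma 3.1 (ii) gives $\|u+d^u\|=O(e^p)=o(e)$. By Lemmas 2.1 and 2.2,

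$$f(x)-f(x+d)=\tfrac12u^TAu+o(e^2),\qquad \Delta=u^TAu+o(e^2).$$

Since $\sigma<1/2$, the unit step is accepted throughout $U$ if $R_1$ is small enough. This proves (3.2).

In the other cases put $s=\delta-2\gamma\ge0$. By (3.1), there is $c>0$ with

$$f(x_{k+1})\le f(x_k)-cf(x_k)^{1+s/2}.$$

For $s=0$, this proves (ii). For $s>0$, it implies $f(x_{k+1})^{-s/2}\ge f(x_k)^{-s/2}+cs/2$, which proves (iii). ∎

## 4 Examples Attaining the Rates

From now on $x=(u,v)\in R^2\times R$. Call a function $f$ *admissible* if it is convex, coercive and $C^2$, its solution set is

$$X=\{0\}\times[-\tfrac1{16},\tfrac1{16}],$$

and the local error bound holds near $0$.

As in other worst-case constructions [3, 4], we prescribe the iterates first and build the function afterwards. The difficulty is to make $\|B\|$ as large as Lemma 2.2 permits at every iterate, while keeping the Hessian nearly singular there and the function convex. We first create curvature of order $e^\gamma$ in the $v$-direction on thin slabs. We then exchange this curvature for a mixed derivative in a small ball around each iterate.

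Fix a smooth radial cutoff $\chi$ with values in $[0,1]$, such that $\chi(y)=1$ for $\|y\|\le1/2$ and $\chi(y)=0$ for $\|y\|\ge1$. We use it on both $R^2$ and $R^3$. Also fix a smooth function $\Theta$ that vanishes on $(-\infty,1/16]$, with $\Theta''>0$ on $(1/16,\infty)$ and $\Theta''=1$ on $[1,\infty)$. The subscripts $u$ and $v$ denote partial derivatives.

**Lemma 4.1** *Let $P\in C^2(R^3)$ satisfy, for $\|x\|\le1/4$,*

$$P\ge0,\quad P(0,v)=0,\quad \|P_{uu}\|\le\tfrac18,\quad \|P_{uv}\|\le\tfrac18\|u\|,\quad P_{vv}\ge0. \tag{4.1}$$

*Then there is an admissible $F$ that coincides near $0$ with*

$$F_1=\tfrac12\|u\|^2(1+v^2)+P.$$

*If $P$ is $C^{2,\nu}$ on bounded sets, then $F$ is $C^{2,\nu}$. Moreover, a convex $C^2$ function is admissible if it equals $F$ outside a bounded set and agrees with $F$ to second order on the axis $u=0$.*

**Proof** For $\|x\|\le1/4$, the Hessian form of $\frac12\|u\|^2(1+v^2)$ at a vector $(\xi,\tau)$ is

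$$(1+v^2)\|\xi\|^2+4v\tau\,u^T\xi+\|u\|^2\tau^2\ \ge\ \tfrac12(\|\xi\|^2+\|u\|^2\tau^2).$$

By (4.1), the Hessian form of $P$ is at least $-\frac14(\|\xi\|^2+\|u\|^2\tau^2)$. So $F_1$ is convex on this ball.

Put $F(x)=\chi(4x)F_1(x)+M_0\Theta(\|x\|)$. The convex function $\Theta(\|x\|)$ has bounded second and third derivatives, and its Hessian is positive definite for $1/8\le\|x\|\le1/4$. Hence, for large $M_0$, $F$ is convex, nonnegative and coercive, and has the stated smoothness.

Let $f$ be $F$ or any function as in the last assertion. Then $g(0)=0$, and $\ker G(0)$ is the axis. As in Lemma 2.1, $X$ lies in the axis, where $f=M_0\Theta(|v|)$. This identifies $X$. Finally, $g^u(u,v)=\int_0^1A(tu,v)u\,dt$ near $0$, and $A(0)\succ0$. This gives the error bound. ∎

**Lemma 4.2** *There are absolute constants $\epsilon_0,c_0>0$ with the following property. Let $F$ be $C^3$ near the closed ball with center $\hat x$ and radius $\ell$ in $R^3$. Let $H\succeq0$ and $\beta>0$ satisfy*

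$$\|\nabla^2F(x)-H-\beta I\|\le\epsilon_0\beta \tag{4.2}$$

*on the ball. Then there is a $C^3$ function $\phi$, supported in the ball, such that $\nabla^2(F+\phi)\succeq0$ there and*

$$\nabla\phi(\hat x)=0,\qquad \nabla^2(F+\phi)(\hat x)=H.$$

*On the ball, it satisfies $\|\nabla^i\phi\|\le c_0\beta\ell^{2-i}$ for $i=0,1,2$, and $\|\nabla^3\phi\|\le c_0\beta/\ell+\|\nabla^3F\|$.*

**Proof** By translation and scaling, assume $\hat x=0$ and $\ell=\beta=1$. Define

$$E(x)=F(0)+\nabla F(0)^Tx+\tfrac12x^T(H+I)x-F(x),\qquad W(x)=\tfrac18\max\{0,1-\|x\|^2\}^4,$$

and let $\phi=\chi E+W$. On the unit ball, $E$ and its first two derivatives are bounded by $\epsilon_0$, and

$$\nabla^2W=-(1-\|x\|^2)^3I+6(1-\|x\|^2)^2xx^T .$$

For $\|x\|\le1/2$, we have $\nabla^2(F+\phi)=H+I+\nabla^2W\succeq H$, with equality at $0$. For $1/2\le\|x\|\le1$, we have

$$\nabla^2(F+\phi)\succeq\big(1-\tfrac{27}{64}-O(\epsilon_0)\big)I\succeq0$$

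if $\epsilon_0$ is small. The remaining assertions follow from the product rule. ∎

We also need a standard smoothness criterion. Let $0<\nu<1$, and suppose that $C^3$ functions $\Phi_j$, $j\ge0$, satisfy uniformly

$$\|\nabla^i\Phi_j\|=O(2^{-\gamma j})\quad(i=0,1,2),\qquad \|\nabla^3\Phi_j\|=O(2^{(2-2\gamma)j}). \tag{4.3}$$

Then $\sum_j\Phi_j$ is $C^{2,\nu}$. Indeed, the series converges in $C^2$. Put $l_j=2^{-(2-\gamma)j}$. At two points a distance $l$ apart, the Hessians of the sum differ by

$$O\Big(\sum_j\min\{l_j^\nu,\ l_j^{\nu-1}l\}\Big)=O(l^\nu),$$

as one sees by splitting the sum into the terms with $l_j\le l$ and those with $l_j>l$.

The next lemma realizes prescribed regularized Newton directions.

**Lemma 4.3** *Let $\gamma<\delta\le1$, $C>0$ and $a\in[\gamma,2-\gamma]$. Let $x_k=(u_k,v_k)$, where $e_k=\|u_k\|$ decreases strictly to zero. Define the integer $j(k)$ by $2^{-j(k)-1}<e_k\le2^{-j(k)}$. Let*

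$$d_k=(w_k-u_k,\ \tau_k),\qquad \tau_k\ne0,\qquad \Gamma_k=e_k^\delta\tau_k^2 .$$

*Assume the following for large $k$.*

*(a) $v_k=O(e_k^a)$, and the sets $\{v_k:j(k)=j\}$ have bounded cardinality.*

*(b) $e_k-e_{k+1}\ge e_k^{2-\gamma}$.*

*(c) $\|w_k\|=O(e_k^\gamma|\tau_k|)$, $\ e_k^{2+\gamma}=o(\Gamma_k)$, and $2C\Gamma_k\le-u_k^Tw_k=O(\Gamma_k)$.*

*Then there is an admissible $C^{2,\nu}$ function $f$ such that, for all large $k$,*

$$(G_k+C\|g_k\|^\delta I)d_k+g_k=0,\qquad -g_k^Td_k=e_k^2-u_k^Tw_k+o(\Gamma_k). \tag{4.4}$$

*Near $0$, it satisfies*

$$f(x)=\tfrac12\|u\|^2\big(1+O(|v|+\|u\|^a)\big). \tag{4.5}$$

**Proof** Note that $\gamma<1$, so $\nu<1$. After discarding finitely many terms, we may assume that (a)–(c) hold for all $k$, and that

$$e_k\le1,\qquad |v_k|\le1,\qquad \|w_k\|\le M_1e_k^\gamma|\tau_k|$$

for a constant $M_1$.

*Step 1: curvature on slabs.* Let $V_j=\{0\}\cup\{v_k:j(k)\in\{j-1,j\}\}$. By (a), $|V_j|\le N$ for some $N$. For a constant $M\ge1$ chosen below, put

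$$h_j=\frac{2^{-(2-\gamma)j}}M,\qquad \psi_j(v)=\frac1{|V_j|}\sum_{z\in V_j}\sqrt{(v-z)^2+h_j^2}.$$

Uniformly in $v$, we have

$$\psi_j(v)=|v|+O(2^{-aj}),\qquad |\psi_j'|\le1,\qquad 0\le\psi_j''\le h_j^{-1},\qquad |\psi_j'''|\le3h_j^{-2}. \tag{4.6}$$

Moreover, $\psi_j''\ge1/(Nh_j)$ on $V_j$, and $0\le\psi_j\le3$ for $|v|\le1/4$. Define

$$\Phi_j=\|u\|^2\chi(2^ju)\big(\psi_{j+1}(v)-\psi_j(v)\big),\qquad P=\eta_0\Big(\|u\|^2\psi_0(v)+\sum_{j\ge0}\Phi_j\Big).$$

The $i$th derivatives of $\|u\|^2\chi(2^ju)$ are $O(2^{(i-2)j})$. Together with (4.6) and $a\ge\gamma$, this gives (4.3). Hence $P$ is $C^{2,\nu}$ on bounded sets.

On the shell $2^{-j-1}\le\|u\|\le2^{-j}$, the series telescopes to

$$P=\eta_0\|u\|^2\Big[(1-\chi(2^ju))\psi_j(v)+\chi(2^ju)\psi_{j+1}(v)\Big]. \tag{4.7}$$

On this shell, the nonnegative weights $\|u\|^2(1-\chi(2^ju))$ and $\|u\|^2\chi(2^ju)$ have gradients $O(\|u\|)$ and Hessians $O(1)$, with constants depending only on $\chi$. So (4.1) holds for some $\eta_0>0$ depending only on $\chi$. Fix this $\eta_0$, and then fix $M$ so that

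$$\epsilon_0\eta_0M>8NM_1. \tag{4.8}$$

Let $F$ be given by Lemma 4.1.

Consider $x_k$ for large $k$. We drop the index and write $g=\nabla F(x)$ and $\beta=F_{vv}(x)$. Near $0$, $F$ is radial in $u$. Also, the values of $\psi_j$ and $\psi_{j+1}$ in (4.7) are $O(e^\gamma)$ at this point. Therefore

$$g^u=\kappa u,\quad \kappa=1+O(e^\gamma),\quad g^v=O(e^2),\quad F_{uu}=I+O(e^\gamma),\quad F_{uv}=O(e), \tag{4.9}$$

where $\kappa$ is a scalar. For $j=j(k)$ we have $v_k\in V_j\cap V_{j+1}$ and $h_{j+1}\le h_j\le4e^{2-\gamma}/M$. Hence

$$\frac{\eta_0M}{4N}\,e^\gamma\le\beta=O(e^\gamma). \tag{4.10}$$

*Step 2: the desired Hessians.* Put $\mu=C\|g\|^\delta=(C+o(1))e^\delta$, and define

$$\hat A=F_{uu}-\beta I,\qquad z=g^u+\mu d^u,\qquad b=-\frac{z+\hat Ad^u}{\tau},$$

$$S=\frac{-g^Td-\mu\|d\|^2-z^T\hat A^{-1}z}{\tau^2},\qquad H=\begin{pmatrix}\hat A&b\\ b^T&b^T\hat A^{-1}b+S\end{pmatrix}.$$

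Here $\hat A=I+O(e^\gamma)$ is positive definite. Since $\hat Ad^u+b\tau=-z$, the $u$-part of $(H+\mu I)d+g$ vanishes. Furthermore,

$$d^THd=z^T\hat A^{-1}z+S\tau^2=-g^Td-\mu\|d\|^2,$$

so $(H+\mu I)d+g$ is orthogonal to $d$. As $\tau\ne0$, we conclude that

$$(H+\mu I)d+g=0. \tag{4.11}$$

We next estimate $S$ and $b$. By (c) and $\delta>\gamma$, each of $e^{2+\gamma}$, $\mu e^2$ and $\mu\|w\|^2$ is $o(\Gamma)$. So is $e^2|\tau|$, since its square is $e^{4-\delta}\Gamma\le e^{2+\gamma}\Gamma$. From (4.9),

$$z=u+O(e^{1+\gamma}+\mu\|w\|).$$

Using $e\|w\|\le e^2+\|w\|^2$, we obtain

$$-g^Td=e^2-u^Tw+o(\Gamma),\qquad \mu\|d\|^2=C\Gamma+o(\Gamma),\qquad z^T\hat A^{-1}z=e^2+o(\Gamma). \tag{4.12}$$

Thus $S\tau^2=-u^Tw-C\Gamma+o(\Gamma)$. By (c), $0<S=O(e^\delta)$ for large $k$, so $H\succ0$.

Condition (c) also gives $e\|w\|\ge2C\Gamma$, and hence $e^{1+\gamma}=o(\|w\|)$. It follows that $z+\hat Ad^u=w+o(\|w\|)$, and so

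$$\|b\|\le(M_1+o(1))e^\gamma .$$

The last diagonal entry of $H$ is $O(e^{2\gamma}+e^\delta)=o(e^\gamma)$. By (4.8)–(4.10), for large $k$,

$$\|\nabla^2F(x)-H-\beta I\|\le(M_1+o(1))e^\gamma\le\tfrac12\epsilon_0\beta. \tag{4.13}$$

*Step 3: inserting the Hessians.* Consider the balls with centers $x_k$ and radii $\ell_k=\eta_1e_k^{2-\gamma}$, where $0<\eta_1\le1/4$. They are disjoint by (b). On the $k$th ball we have $\frac34e_k\le\|u\|\le\frac54e_k$, so only the $\Phi_j$ with $j\le j(k)+1$ contribute to $P$. By (4.3), $\|\nabla^3F\|=O(e_k^{2\gamma-2})$ there.

Consequently, $\nabla^2F$ varies by $O(\eta_1e_k^\gamma)$ on this ball, with a constant independent of $\eta_1$. For a sufficiently small fixed $\eta_1$, (4.10) and (4.13) imply (4.2) for all $k\ge k_0$, where $k_0$ is large.

Let $\phi_k$ be given by Lemma 4.2, and put

$$f=F+\sum_{k\ge k_0}\phi_k .$$

Since the supports are disjoint, the finite sums $\sum_{j(k)=j}\phi_k$ satisfy (4.3). So $f$ is $C^{2,\nu}$, and the series may be differentiated twice term by term. The Hessian of $f$ is positive semidefinite both inside and outside the balls. The balls miss the axis, so $f$ is admissible by Lemma 4.1.

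At $x_k$, the gradient of $f$ equals that of $F$, and the Hessian is the matrix $H$ of Step 2. Thus (4.11) and (4.12) give (4.4). Finally, (4.5) follows from (4.6), (4.7) and $|\phi_k|=O(e_k^{4-\gamma})=O(e_k^{2+a})$. ∎

We can now prove the main result. The examples solve the subproblems exactly, so they apply to every $\alpha\in[0,1)$.

**Theorem 4.4** *Let $\nu,\delta\in(0,1]$, $C>0$, $\sigma\in(0,1/2)$ and $\rho\in(0,1)$. There are an admissible $C^{2,\nu}$ function on $R^3$ and an infinite GIRM sequence $x_k\to0$, with all $r_k=0$, for which the following hold.*

*(i) If $\delta<2\gamma$, then $e_{k+1}\asymp e_k^p$, with $p$ as in (3.2).*

*(ii) If $\delta=2\gamma$, then $\lambda_k<1$ for all $k$, and $e_{k+1}/e_k$ is constant. The example can be chosen to make this constant arbitrarily close to one.*

*(iii) If $\delta>2\gamma$, then $\lambda_k<1$ for all $k$, and*

$$e_k\asymp k^{-1/(\delta-2\gamma)},\qquad \lambda_k\asymp 1/k .$$

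**Proof** It suffices to verify the iteration for large $k$, since we may start the method at a later point of the sequence.

*Statements (ii) and (iii).* Put $s=\delta-2\gamma\ge0$ and $a=1+s-\delta/2$. Since $2\gamma\le\delta\le1$, we have

$$\gamma\le\tfrac12\le a\le2-\gamma,\qquad a>s,\qquad 1+s<2-\gamma .$$

Choose $\vartheta$ and $\bar t$ with

$$4(1-\sigma)\rho<\vartheta<4(1-\sigma),\qquad 0<\bar t\le\min\{\rho,\vartheta/8\}. \tag{4.14}$$

Let $J$ be the rotation of $R^2$ through a right angle, and take $u_0$ with $0<\|u_0\|\le1$. Given $u_k$ and $e_k=\|u_k\|$, let $t_k$ be the largest power of $\rho$ not exceeding $\bar t e_k^s$. Set

$$d_k^u=-2u_k+\sqrt{\vartheta/t_k-4}\;Ju_k,\qquad u_{k+1}=u_k+t_kd_k^u .$$

For every $t$,

$$\|u_k+td_k^u\|^2=e_k^2\big(1-4t+\vartheta t^2/t_k\big). \tag{4.15}$$

In particular,

$$e_{k+1}^2=e_k^2\big(1-(4-\vartheta)t_k\big), \tag{4.16}$$

where the last factor is at least $1/2$. Hence $e_k$ decreases to zero and $e_k-e_{k+1}\asymp e_k^{1+s}$. This gives condition (b) of Lemma 4.3.

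For a small $\eta>0$, define

$$v_k=(-1)^k\eta\,2^{-aj(k)},\qquad \tau_k=(v_{k+1}-v_k)/t_k,\qquad d_k=(d_k^u,\tau_k).$$

Then $x_{k+1}=x_k+t_kd_k$, and condition (a) holds. With constants independent of $\eta$,

$$|\tau_k|\asymp\eta e_k^{1-\delta/2},\qquad \Gamma_k\asymp\eta^2e_k^2 .$$

The vector $w_k=u_k+d_k^u$ satisfies

$$-u_k^Tw_k=e_k^2,\qquad \|w_k\|=O(e_k^{1-s/2})=O(e_k^{\gamma+1-\delta/2}).$$

So condition (c) holds for a sufficiently small fixed $\eta$.

Let $f$ be given by Lemma 4.3. For large $k$, $d_k$ is the exact regularized Newton direction at $x_k$, and $-g_k^Td_k=(2+o(1))e_k^2$. It remains to check that backtracking selects $t_k$.

Let $t\in\{t_k,t_k/\rho\}$. Both $x_k$ and $x_k+td_k$ have $u$-part $O(e_k)$ and $v$-part $O(e_k^a)$. At these points, the error term in (4.5) is $O(e_k^{2+a})=o(te_k^2)$, because $a>s$. Using (4.15), we get

$$f(x_k+td_k)-f(x_k)-\sigma t\,g_k^Td_k=\tfrac12te_k^2\Big(\vartheta\frac t{t_k}-4(1-\sigma)+o(1)\Big).$$

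By (4.14), for large $k$ the test (1.4) holds at $t_k$ and fails at $t_k/\rho$. By convexity, it also fails at every larger stepsize. Hence $\lambda_k=t_k<1$.

If $s=0$, then $t_k$ is constant, and (ii) follows from (4.16) by taking $\bar t$ small. If $s>0$, then (4.16) gives $e_{k+1}^{-s}-e_k^{-s}\asymp1$. Thus $t_k\asymp e_k^s\asymp1/k$, which is (iii).

*Statement (i).* First suppose that $2\gamma-\delta\ge\min\{\nu,\delta\}$. Take the admissible $C^{2,\nu}$ function

$$f=\tfrac12\|u\|^2+\|u\|^{2+\nu}+\Theta(|v|),$$

and start from $(u_0,0)$ with $u_0\ne0$ small. Unit steps are accepted by Theorem 3.3, and direct calculation gives

$$e_{k+1}=\frac{\nu(2+\nu)e_k^{1+\nu}+\mu_ke_k}{1+(1+\nu)(2+\nu)e_k^\nu+\mu_k}\asymp e_k^{1+\min\{\nu,\delta\}}=e_k^p.$$

Now suppose that $0<2\gamma-\delta<\min\{\nu,\delta\}$. Then $\gamma<\delta$ and $p=1+2\gamma-\delta$. Starting from a small $u_0\ne0$, put

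$$u_{k+1}=w_k=-2Ce_k^{p-1}u_k,\qquad \tau_k=-e_k^{1+\gamma-\delta},\qquad v_k=\sum_{i\ge k}e_i^{1+\gamma-\delta}.$$

Then $x_{k+1}=x_k+d_k$ and $e_{k+1}=2Ce_k^p\le e_k/2$. So conditions (a) and (b) of Lemma 4.3 hold with $a=\gamma$. Condition (c) follows from

$$\Gamma_k=e_k^{2+2\gamma-\delta},\qquad -u_k^Tw_k=2C\Gamma_k,\qquad \|w_k\|=2Ce_k^\gamma|\tau_k|.$$

Lemma 4.3 supplies $f$, and Theorem 3.3 (i) shows that the unit step is accepted at $x_k$ for large $k$. ∎

**Corollary 4.5** *Let $\mu_k=C\|g_k\|$, as in [7]. Over convex $C^{2,\nu}$ functions with a local error bound, each of the following local guarantees holds if and only if $\nu>1/3$: the unit stepsize is eventually accepted; $\{e_k\}$ converges superlinearly. For $\nu>1/3$, the worst-case order is $4\nu/(1+\nu)$. For $\nu<1/3$, the worst-case rate is $k^{-(1+\nu)/(1-3\nu)}$.*

**Proof** Take $\delta=1$ in Theorems 3.3 and 4.4, and note that $2\gamma-1\le\nu\le1$. ∎

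## 5 Problems with a Merely Continuous Hessian

Theorem 4.4 shows that every exponent $\delta\in(0,1]$ fails on some $C^{2,\nu}$ function. One might try a more slowly vanishing regularization, or one that uses the spectrum of the Hessian. We show that no such rule gives a superlinear one-step estimate on the whole $C^2$ class.

A *direction rule* is any map $T$ that assigns a vector in $R^3$ to a nonzero gradient and a positive semidefinite Hessian. No continuity is required. For $x\notin X$, put

$$Q_f(x)=\inf_{t\in R}\frac{\operatorname{dist}\big(x+tT(g(x),G(x)),\,X\big)}{\operatorname{dist}(x,X)} .$$

This is the best reduction of the distance that any stepsize can achieve. At a nonsingular solution $\bar x$ of a $C^2$ function, the Newton direction satisfies $Q_f(x)\to0$ as $x\to\bar x$.

**Theorem 5.1** *Let $T$ be a direction rule such that $Q_q(x)\to0$ as $x\to0$ for every quadratic $q(x)=\frac12x^THx$ on $R^3$ with $H\succ0$. Then there are an admissible function $f$ and points $x_k\notin X$ with $x_k\to0$ and $Q_f(x_k)\to1$.*

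**Proof** For $k\ge1$, put $\beta_k=2^{-k}$, $b_k=\beta_k^2$, and

$$H_k=(1-\beta_k)\begin{pmatrix}1&0&0\\0&1&b_k\\0&b_k&b_k^2+b_k^4\end{pmatrix}\succ0,\qquad \hat u_k=\frac{(1,b_k)}{\sqrt{1+b_k^2}} .$$

The vector $n_k=H_k^{-1}(\hat u_k,0)$ is a positive multiple of $(1,\ b_k+b_k^{-1},\ -b_k^{-2})$. So the angle between $n_k^u$ and $\hat u_k$ tends to $\pi/2$.

Fix $k$, and apply the hypothesis to $\frac12x^TH_kx$ at the points $en_k$ with $e\downarrow0$. It shows that the line spanned by $T((e\hat u_k,0),H_k)$ tends to the line spanned by $n_k$. We can therefore choose numbers $e_k>0$ inductively, with $e_k\le\beta_k$ and $e_{k+1}\le e_k/8$, so that the following holds. For

$$u_k=e_k\hat u_k,\qquad d_k=T((u_k,0),H_k),$$

we have $d_k^u\ne0$, and the angle between $d_k^u$ and $u_k$ tends to $\pi/2$. Put $x_k=(u_k,0)$.

Let $\omega:R\to[0,1]$ be smooth, supported in $[1/2,2]$, and equal to one near $1$. Define

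$$\varphi_k(v)=(\beta_k-e_k^2)\,e_k^2\Big(\sqrt{v^2+e_k^4}-e_k^2\Big),\qquad P=\sum_{k\ge k_0}\omega(\|u\|/e_k)\varphi_k(v).$$

We have

$$\varphi_k(0)=\varphi_k'(0)=0,\qquad |\varphi_k'|\le\beta_ke_k^2,\qquad 0\le\varphi_k''\le\varphi_k''(0)=\beta_k-e_k^2 .$$

The terms of $P$ have disjoint supports. On bounded sets, the $k$th term has $C^2$ norm $O(\beta_k)$ and mixed derivative $O(\beta_k\|u\|)$. Hence $P$ is $C^2$ and satisfies (4.1) if $k_0$ is large.

For large $k$, the function $F$ of Lemma 4.1 is smooth near $x_k$, with

$$\nabla F(x_k)=(u_k,0),\qquad \nabla^2F(x_k)=\operatorname{diag}(1,1,\beta_k)=H_k+\beta_kI+O(\beta_k^2).$$

Thus, for large $k$, (4.2) holds on a sufficiently small ball around $x_k$. Choose these balls disjoint from each other and from the axis. The corrections from Lemma 4.2 have summable $C^2$ norms $O(\beta_k)$. Adding them to $F$ gives an admissible $f$ with $g(x_k)=(u_k,0)$ and $G(x_k)=H_k$.

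The rule $T$ therefore returns $d_k$ at $x_k$. Since $X$ lies in the axis,

$$1\ge Q_f(x_k)\ge\inf_{t\in R}\frac{\|u_k+td_k^u\|}{e_k}\to1 . \qquad ∎$$

Theorem 5.1 concerns single steps: the points $x_k$ need not be successive iterates, and methods with memory are not covered. It is analogous to Bakushinskii's theorem [2] that the regularization of an ill-posed problem cannot be chosen independently of the noise level. Here the modulus of continuity of the Hessian plays the role of the noise level.

## 6 Concluding Remark

We have determined the worst-case local rates of GIRM for convex $C^{2,\nu}$ functions with a local error bound, for all $\nu,\delta\in(0,1]$. Superlinear convergence of the distance to the solution set is guaranteed exactly when $\nu>\delta/(4-\delta)$. The full order $1+\nu$ of the nonsingular Newton method is guaranteed exactly when

$$\nu\le\delta\le\frac{\nu(3-\nu)}{1+\nu}.$$

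The examples depend on the parameters of the method and use particular starting points, which can be taken arbitrarily close to the solution. We do not know whether the sublinear rate can occur from a set of starting points of positive measure.
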